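# Possible and Necessary Allocations: Tight Running Times under the Exponential Time Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential allocation, $n$ agents take turns picking from $m=kn$ items. Aziz, Walsh and Xia studied whether an agent receives given items under some, or under all, policies in a class. For strict and balanced alternation, they noted that one can try all $n!$ orders of the agents. We show that under the Strong Exponential Time Hypothesis (SETH) no algorithm runs in time $O((n!)^{1-\varepsilon})$, even if $k$ grows only slightly faster than $\log n$. This is the right threshold, since we also give a $2^{O(m)}$ algorithm.

More generally, let $k$ be an unbounded function of $n$ of regular, at most polynomial growth. Under the Exponential Time Hypothesis (ETH), the optimal running time is $2^{\Theta(n\min\{k,\log n\})}$ for both alternation classes. It is $2^{\Theta(n\log k)}$ for recursively balanced policies, and for the possible item, set and subset problems under balanced policies. Finally, for each fixed $k\ge3$, the known $m^{k+O(1)}$ algorithm for necessary items under balanced policies cannot be improved to $O(m^{k-\varepsilon})$ unless SETH fails.

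## 1 Introduction

Sports drafts and course allocation systems often let the participants pick in turn. The order of turns, called the *policy*, may be drawn by lot or chosen by a chair from an announced class. A participant then wants to know which items she can get, and which she is sure to get. Aziz, Walsh and Xia [1] showed that most such questions are NP- or coNP-complete. They also gave exhaustive searches that take polynomial time for a fixed number of agents or of turns per agent. Can these searches be made substantially faster? Does a smaller class of policies make the questions easier?

Let $A$ be a set of $n$ agents and $I$ a set of $m=kn$ items. Each agent ranks $I$ strictly and, on her turn, takes her favourite available item. A policy is *balanced* if each agent has $k$ turns. It is *recursively balanced* if it consists of rounds in which each agent has one turn. A *strict alternation* policy uses one order in all rounds. A *balanced alternation* policy uses one order in odd rounds and its reverse in even rounds.

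**Example 1.** Let $a_1$ rank $o_1\succ o_2\succ o_3\succ o_4$ and let $a_2$ rank $o_1\succ o_3\succ o_4\succ o_2$. Agent $a_1$ gets $o_2$ under every recursively balanced policy. She gets $o_3$ under $a_2\rhd a_1\rhd a_1\rhd a_2$, but under neither strict alternation policy.

Given the rankings, a class of policies and an agent $z$, we consider *the eight problems* below, all from [1].

1. PossibleItem and NecessaryItem: does $z$ get a given item under some (respectively, every) policy in the class?
2. PossibleSubset and NecessarySubset: the same, for getting all items of a given set.
3. PossibleSet and NecessarySet: the same, for getting exactly a given set.
4. Top-$k$ PossibleSet and top-$k$ NecessarySet: the same, for getting her $k$ favourite items.

The two remaining problems of [1], which specify the whole assignment, are in P for all these classes.

Call $\kappa:\mathbb N\to\mathbb N$ *regular* if it is non-decreasing, unbounded, computable in time polynomial in $n$, and satisfies $\kappa(2n)=O(\kappa(n))$. Examples, after rounding, are $\log\log n$, $\log^2n$, $\sqrt n$ and $n^5$. Regular functions are polynomially bounded. Logarithms are binary and algorithms are deterministic.

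**Contributions.** Table 1 summarizes our bounds.

| Problems | Balanced | Recursively balanced | Strict or balanced alternation |
|---|---|---|---|
| PossibleItem, PossibleSet, PossibleSubset | $2^{\Theta(n\log k)}$ (Thm. 2) | $2^{\Theta(n\log k)}$ (Thm. 4) | $2^{\Theta(n\min\{k,\log n\})}$ (Thm. 5) |
| NecessarySet, both top-$k$ problems | in P [1] | $2^{\Theta(n\log k)}$ (Thm. 4) | $2^{\Theta(n\min\{k,\log n\})}$ (Thm. 5) |
| NecessaryItem, NecessarySubset | $m^{k+O(1)}$ [1]; not $O(m^{k-\varepsilon})$ (Thm. 3) | $2^{\Theta(n\log k)}$ (Thm. 4) | $2^{\Theta(n\min\{k,\log n\})}$ (Thm. 5) |

*Table 1. The $\Theta$ entries hold for $k=\kappa(n)$ with any regular $\kappa$. Their upper bounds follow from Theorem 1 and their lower bounds assume ETH. The bound from Theorem 3 assumes SETH and a fixed $k\ge3$.*

For alternation we prove a sharper statement. If $k=o(\log n)$, then time $(n!)^{o(1)}$ suffices. If $k$ is regular and $k=\omega(\log n)$, then SETH rules out time $O((n!)^{1-\varepsilon})$ for every $\varepsilon>0$ (Theorem 6).

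A smaller class can therefore be much harder. With about $\log^2n$ rounds, the questions about all $(n!)^k$ recursively balanced policies can be answered in time $2^{O(n\log\log n)}$. For the $n!$ strict alternation policies among them, exhaustive search is essentially optimal under SETH.

**Related Work.** For $k=1$, PossibleItem is NP-complete [2]. The closest earlier results are the completeness theorems of [1], which were extended to welfare questions in [3]. We know of no earlier running time lower bounds for the eight problems beyond those implied by such reductions. For the three classes with rounds, the reductions of [1] use constant $k$, where time $2^{O(n)}$ suffices by Theorem 1. Asinowski, Keszegh and Miltzow [4] prove hardness of deciding whether a house is used in some Pareto optimal matching. We reuse two devices found there: agents who make a choice by competing for one item, and an agent who ranks all required items above the target.

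Flammini and Gilbert [5] and Xiao and Ling [6] solve manipulation of a *fixed* policy in polynomial time for constant $n$, and [5] proves that problem W[1]-hard. The fact that the agents' favourite remaining items determine the allocated set appears in [5] and in Gowda et al. [7]. Gerbner et al. [8] proved a single-exponential bound on the number of sets that one round can allocate. Lemma 1 restates these two ideas in the form we need.

ETH bounds of the form $2^{\Omega(n\log n)}$ were developed by Lokshtanov, Marx and Saurabh [9], and proved for permutation constraint satisfaction by Kim and Gonçalves [10]. Storing information between separator elements of a permutation is an idea from that line of work. Here the permutation must be read by sincere picking alone, within $O(\log n)$ rounds, and with only a small fraction of auxiliary agents.

## 2 Intermediate Outcomes of Sequential Allocation

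A *state* is a union of prefixes of the agents' rankings. When an agent picks, everything she prefers to her pick is gone. So the set of allocated items is always a state.

**Lemma 1** (cf. [5, 7, 8]). *There are at most $(ek)^n$ states. For each state $S$, there are at most $4^n$ states $S'\supseteq S$ with $|S'\setminus S|=n$, and they can be listed in time $4^n\,\mathrm{poly}(m)$.*

*Proof.* Let $F(S)$ consist of each agent's favourite item outside $S$. If $F(S)$ is empty, then $S=I$. Otherwise $S$ consists of the items that some agent ranks above her favourite in $F(S)$. So $F(S)$ determines $S$, and there are at most $\sum_{j\le n}\binom mj\le(ek)^n$ states.

To encode $S'$, start with $K=S$ and process the agents in a fixed order. While the current agent has a favourite item outside $K$ and it lies in $S'$, add it to $K$ and write 1. Then write 0. At the end, $K$ contains every prefix contained in $S'$, so $K=S'$. The string has length $2n$, and the process can be replayed from it. ∎

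**Theorem 1.** *The eight problems can be solved in time $(ek(k+1))^n\,\mathrm{poly}(m)$ for balanced policies, $(2ek)^n\,\mathrm{poly}(m)$ for recursively balanced policies, and $\min\{2^{O(m)},\,n!\,\mathrm{poly}(m)\}$ for either alternation class.*

*Proof.* In the set problems we may assume that the target has size $k$. Call a pick *bad* if an agent other than $z$ takes a target item. It suffices to decide whether some policy has a bad pick and whether some policy has none. We search a graph of configurations, with one extra bit recording whether a bad pick has occurred.

For balanced policies, a configuration is a state together with the number of turns each agent has used. For recursively balanced policies, it is a state together with the set of agents who have moved in the current round. Lemma 1 gives the bounds.

For alternation, the bound $n!\,\mathrm{poly}(m)$ is exhaustive search. For the other bound, list all chains of states $\emptyset=S_0\subset\dots\subset S_k=I$ in which each $R_t=S_t\setminus S_{t-1}$ has size $n$. There are at most $4^{nk}=4^m$ chains.

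For each chain, build the order of the first round from left to right. A configuration $(A',Y)$ records the agents placed so far and the set of all items they receive. We may append $a\notin A'$, with items $x_t\in R_t\setminus Y$ for $t=1,\dots,k$, if each $x_t$ is her favourite in

- $I\setminus(S_{t-1}\cup(Y\cap R_t))$, when round $t$ uses the order of the first round;
- $(I\setminus S_t)\cup(Y\cap R_t)\cup\{x_t\}$, when round $t$ uses its reverse.

These are exactly the items available at her turn if each round $t$ allocates $R_t$. Hence the paths from $(\emptyset,\emptyset)$ to $(A,I)$ correspond to the policies that produce the chain. The graph has $2^{O(m)}$ vertices and arcs. ∎

## 3 General Complexity Results

ETH says that for some $s>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{sN})$. SETH says that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$ [11, 12].

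A formula is *$\Delta$-sparse* if each variable occurs in at most $\Delta$ clauses. We assume that formulas and clauses are non-empty, and that no clause repeats a variable.

**Sparsification Lemma** [12, 13]. *For all $q$ and $\eta>0$ there is a $\Delta$ such that any $q$-CNF formula with $N$ variables can be rewritten, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ $\Delta$-sparse $q$-CNF formulas on the same variables.*

Under ETH there are thus constants $\Delta$ and $s>0$ such that $\Delta$-sparse 3-SAT cannot be solved in time $O(2^{sN})$. Our ETH reductions start from such a formula $\varphi$, with $N$ sufficiently large. We say that a problem *needs time $2^{\Omega(E)}$* if, for some $\delta>0$, it has no $O(2^{\delta E})$ algorithm.

**Remark 1.** Each ETH reduction uses an unbounded non-decreasing function $\ell(n)=O(\log n)$ with $\ell(n+1)=O(\ell(n))$. It takes the least $n$ with $n\ell(n)\ge CN$, for a constant $C$. Then $n\to\infty$ with $N$, and $n\ell(n)=O(N)$. Suppose that in time $2^{o(N)}$ we produce instances with $n$ agents and $k=\kappa(n)$ whose answers decide $\varphi$. Then the problem needs time $2^{\Omega(n\ell(n))}$.

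A *list* is a sequence of distinct items. When a set is written in a list or ranking, its items appear in an arbitrary fixed order, omitting those already placed.

We use the following intermediate problem.

**Cover.** We are given $n$ agents with lists over a set $U$, a set $X\subseteq U$ of *required* items, and $T\ge1$. On her turn an agent takes the first available item on her list, or passes if there is none. Does some policy of $T$ rounds in the class allocate all of $X$?

**Lemma 2.** *Fix the recursively balanced class or an alternation class, and one of the eight problems. Given a Cover instance and integers $n'\ge n+2$ and $k\ge T+\lceil |U|/n\rceil+1$, we can construct in time $\mathrm{poly}(n',k)$ an instance with $n'$ agents and $kn'$ items. Its answer equals that of Cover for a possible problem, and is the opposite for a necessary problem.*

*Proof.* By adding agents with empty lists, assume that $n'=n+2$.

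**Agents:** the $n$ old agents, $w$ and $z$.

**Items:** $U$; a set $J$ of $n(k-1)-|U|\ge nT$ items; $w_1,\dots,w_k$; $Z=\{z_1,\dots,z_k\}$; and $n$ further items.

**Preferences:**

- An old agent with list $L$: $L\succ J\succ U\succ[z_k]\succ\text{others}\succ Z$.
- Agent $w$: $w_1\succ\dots\succ w_{T-1}\succ X\succ[z_T]\succ w_T\succ\dots\succ w_k\succ\text{others}\succ Z$.
- Agent $z$: $z_1\succ\dots\succ z_k\succ\text{others}$.

For possible problems, keep only the first bracketed entry and let $o=z_k$. For necessary problems, keep only the second and let $o=z_T$.

While $z$ has picked only from $Z$, nobody else picks from $Z\setminus\{o\}$. Such a pick would require the other agents to have already taken all $(n+1)k$ items outside $Z$, using all their turns. So $z$ picks $z_1,z_2,\dots$ until she reaches $o$, and she gets $o$ if and only if she gets $Z$. It therefore suffices to follow $o$.

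Until $w$'s turn in round $T$, the old agents behave as in Cover, with picks from $J$ replacing passes. If Cover has answer No, then under every policy $w$ takes an item of $X$ in round $T$. If it has answer Yes, extend a successful policy so that $w$ follows the old agents in round $T$. She then finds $X$ exhausted. We remain free to put $z$ first or last in any one round.

*Necessary problems.* In the Yes case, put $z$ last in round $T$. Then $w$ takes $o$. In the No case, no other agent takes $o$ in the first $T$ rounds, so $z$ always gets it.

*Possible problems.* In the Yes case, put $z$ first in round $k$. During the first $k-1$ rounds, $w$ takes $w_1,\dots,w_{k-1}$ and the old agents take exactly $U\cup J$. So $z$ gets $o$. In the No case, $w$ takes an item of $U$ in round $T\le k-1$. Some old agent then finds $U\cup J$ exhausted within the first $k-1$ rounds. Hence $o$ is gone before $z$ reaches it. ∎

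The next lemma is the starting point for Theorems 2 and 4. Given lists $L_1,\dots,L_p$ and a set $X$, a *prefix cover* is a union of prefixes of the lists that contains $X$.

**Lemma 3.** *For each $\Delta$ there is an integer $\beta\ge2$ with the following property. Given a $\Delta$-sparse 3-CNF formula $\varphi$ and an integer $1\le\ell\le N$, put $G=\beta^\ell$. In time $\mathrm{poly}(N,G)$ we can construct $p\le\beta N/\ell$ lists of length at most $G$, a set $X$ of listed items and an integer $0\le H\le pG$ such that:*

1. *every prefix cover has at least $H$ items;*
2. *some prefix cover has exactly $H$ items if and only if $\varphi$ is satisfiable.*

*Proof.* Split the clauses into at most $(\Delta+1)N/\ell$ groups of size at most $\ell$. A *value* of a group selects one literal from each of its clauses, with no two complementary. If some group has no value, output the single list $y\succ x$ with $X=\{x\}$ and $H=1$.

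Otherwise, number the values of group $i$ as $1,\dots,D_i$, where $D_i\le3^\ell$. Two values of different groups form a *conflict* if they select complementary literals. Each group is in at most $3\ell\Delta9^\ell$ conflicts. The formula is satisfiable if and only if we can choose a value $x_i$ for every group without a conflict.

Group $i$ has required items $r_{i,1},\dots,r_{i,D_i+1}$ and two lists:
$$L_i^+:\ r_{i,1}\succ\dots\succ r_{i,D_i},\qquad L_i^-:\ r_{i,D_i+1}\succ\dots\succ r_{i,2}.$$
For each conflict $(x_i,x_j)=(a,b)$, create four items that are not required, with the conditions
$$x_i\ge a\ \vee\ x_j\le b-1,\qquad\quad x_i\le a\ \vee\ x_j\ge b+1,$$
$$x_i\le a-1\ \vee\ x_j\le b,\qquad\quad x_i\ge a+1\ \vee\ x_j\ge b.$$
For a disjunct $x_h\ge t$, insert the item just before $r_{h,t}$ in $L_h^+$. For a disjunct $x_h\le t$, insert it just before $r_{h,t+1}$ in $L_h^-$. Ignore disjuncts that no value satisfies. The size bounds hold for large enough $\beta$.

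Given values $(x_i)$, cut $L_i^+$ after $r_{i,x_i}$ and $L_i^-$ after $r_{i,x_i+1}$. This gives a prefix cover consisting of $X$ and the items whose conditions hold. Every prefix cover contains one of this form. Indeed, if $r_{i,x_i}$ is the last required item in the prefix of $L_i^+$, then $r_{i,x_i+1}$ must be in the prefix of $L_i^-$.

The four conditions of a conflict fail, respectively, on
$$\{x_i<a,\ x_j\ge b\},\quad\{x_i>a,\ x_j\le b\},\quad\{x_i\ge a,\ x_j>b\},\quad\{x_i\le a,\ x_j<b\}.$$
These regions partition $\mathbb Z^2\setminus\{(a,b)\}$. So the cover contains all four items if the conflict occurs, and exactly three otherwise. Let $H$ be $|X|$ plus three times the number of conflicts. ∎

## 4 Balanced Policies

We first show that the exponent in Theorem 1 has the right order.

**Theorem 2.** *Assume ETH and let $\kappa$ be regular. For balanced policies with $k=\kappa(n)$, PossibleItem, PossibleSet and PossibleSubset need time $2^{\Omega(n\log k)}$.*

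*Proof.* Use Remark 1 with $\ell(n)=\lfloor\log_\beta\kappa(n)\rfloor$ and $C=3\beta$. Lemma 3 gives lists $L_1,\dots,L_p$ with $G\le k$ and $2p+1\le n$.

**Agents:** $a_1,\dots,a_p$, $z$, and $n-p-1$ dummies.

**Items:** the listed items; a pool $P$ of $pk-H$ items; $z_1,\dots,z_{k-1}$ and $o$. These are at most $(2p+1)k$ items, and we add fillers to reach $kn$.

**Preferences:**

- Agent $a_i$: $P\succ L_i\succ o\succ\text{others}$.
- Agent $z$: $z_1\succ\dots\succ z_{k-1}\succ P\succ X\succ o\succ\text{others}$.
- Each dummy ranks $o$ first.

Suppose $z$ gets $o$. Before that pick, no dummy has moved and each $a_i$ has picked only from $P\cup L_i$. So $z$ used her other turns on $z_1,\dots,z_{k-1}$, and the $a_i$ took all of $P\cup X$ in at most $pk$ turns. The listed items they took form a prefix cover of size at most $H$. Hence $\varphi$ is satisfiable.

Conversely, take prefixes that form a cover of size $H$. Let $b_i\le k$ count the items in the $i$th prefix and in no earlier one, so that $\sum_i b_i=H$. First give each $a_i$ exactly $k-b_i$ turns, which exhausts $P$. Then, for $i=1,\dots,p$, give $a_i$ her remaining $b_i$ turns, which allocates the cover. Next give $z$ all her turns, and finish with the dummies. Agent $z$ gets exactly $\{z_1,\dots,z_{k-1},o\}$. ∎

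The algorithm of [1] for NecessaryItem solves up to $m^k$ flow problems. Under SETH, its exponent is optimal up to an additive constant.

**Theorem 3.** *For balanced policies, the complements of NecessaryItem and NecessarySubset are W[2]-hard with parameter $k$. Under SETH, neither problem can be solved in time $O(m^{k-\varepsilon})$ for any fixed $k\ge3$ and $\varepsilon>0$.*

*Proof.* It suffices to treat NecessaryItem. We reduce from the following problem. Given disjoint non-empty sets $V_1,\dots,V_k$ with union $V$, and a family $\mathcal F$ of subsets of $V$, can we choose $v_j\in V_j$ so that $\{v_1,\dots,v_k\}$ meets every $F\in\mathcal F$?

**Agents:** $a_v$ for $v\in V$; $b_{F,j}$ for $F\in\mathcal F$ and $j\le k$; $w$ and $z$. Thus $n=|V|+k|\mathcal F|+2$.

**Items:** $Y=\{y_v:v\in V\}$; $h_j$ and $c_{F,j}$ for $j\le k$ and $F\in\mathcal F$; $o$; and $k-1$ private items for each agent except $z$. The total is $kn$.

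**Preferences:** Agent $z$ ranks $o$ first. The others rank their private items first and continue as follows.

- Agent $a_v$, for $v\in V_j$: $h_j\succ y_v\succ Y\succ\text{others}\succ o$.
- Agent $b_{F,j}$: $c_{F,1}\succ\dots\succ c_{F,k-1}\succ\{y_v:v\in V_j\setminus F\}\succ c_{F,k}\succ Y\succ\text{others}\succ o$.
- Agent $w$: $\text{others}\succ o\succ Y$.

We claim that $z$ can miss $o$ if and only if a solution exists. Given a solution, first allocate all private items. Let each $a_{v_j}$ take $h_j$, and then each other $a_v$ take $y_v$. For each $F$, choose $j$ with $v_j\in F$ and let the agents $b_{F,\cdot}$ move with $b_{F,j}$ last. They take $c_{F,1},\dots,c_{F,k}$. Now $w$ takes $o$, and $z$ moves last.

Conversely, suppose another agent takes $o$. At that moment $z$ has not moved, so at least $k+1$ items are available. The picker is therefore $w$, everything outside $Y\cup\{o\}$ is gone, and $Y$ is not exhausted.

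Consider the earlier picks. No $a_v$ or $b_{F,j}$ has gone beyond $Y$ in her ranking. So $w$ took her own private items and nothing else. Every $a_v$ and $b_{F,j}$ took her own private items and at most one more item. The $k$ items $c_{F,\cdot}$ went to the $k$ agents $b_{F,\cdot}$, who thus took nothing from $Y$. An agent $a_u$ can take $y_v$ with $v\ne u$ only after someone else has taken $y_u$. Considering the first such pick shows that it never happens.

Each $h_j$ went to some $a_{v_j}$ with $v_j\in V_j$, so $y_{v_j}$ is still available. If $b_{F,j}$ is the agent who took $c_{F,k}$, it follows that $v_j\in F$. This proves the claim.

Hitting Set is W[2]-hard with the solution size as parameter [14]. It reduces to the problem above by taking $k$ copies of the universe.

For SETH we split variables as Pătraşcu and Williams do [15]. Divide the variables of a $q$-CNF formula into $k$ nearly equal parts. Let $V_j$ be the set of assignments to part $j$. For each clause, let $F$ consist of the partial assignments that satisfy it. Then $m\le2^{N/k}\mathrm{poly}(N)$, and the construction takes time $m^2\mathrm{poly}(N)$. We may assume $\varepsilon\le1$, so $k-\varepsilon\ge2$. An $O(m^{k-\varepsilon})$ algorithm would solve $q$-SAT in time $2^{(1-\varepsilon/k)N}\mathrm{poly}(N)$ for every $q$. ∎

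## 5 Recursively Balanced Policies

In Theorem 2, the chair chose freely how many turns each agent spent on her list. With rounds, all agents move equally often. We recover this freedom by accumulating the effects of many ties.

Consider a sequence of items, each with a set of *eligible* agents. A *greedy assignment* processes the sequence in order and gives each item to an eligible agent of least current load, breaking ties freely. The *load* of an agent is the number of items given to her.

**Lemma 4.** *Let $p$ be a multiple of $G$, and consider agents $a_1,\dots,a_p$ and $3p$ helpers. In time $\mathrm{poly}(p)$ we can construct an integer $\Gamma\le4G^4$ and a sequence of $4p\Gamma$ items with the following property. For every $d\in\{0,\dots,G\}^p$, some greedy assignment gives each $a_i$ load $\Gamma+d_i$ and each helper load at most $\Gamma$.*

The construction is deferred to the appendix.

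**Theorem 4.** *Assume ETH and let $\kappa$ be regular. For recursively balanced policies with $k=\kappa(n)$, each of the eight problems needs time $2^{\Omega(n\log k)}$.*

*Proof.* Take $L_1,\dots,L_p$, $X$ and $H$ from Lemma 3, with $\ell$ chosen below. Add fewer than $G$ empty lists so that $G$ divides $p$. We construct a Cover instance on the $4p$ agents of Lemma 4, with $T=\Gamma+G$.

**Items:** the $4p\Gamma$ items of Lemma 4, called *initial*; the items of the $L_i$; and a pool $P$ of $4pG-H$ items. The initial items, $P$ and $X$ are required.

**Lists:** Each agent starts with the initial items for which she is eligible, in sequence order. Agent $a_i$ continues with $L_i$, and each helper continues with $P$.

There are $4p\Gamma+|P|+H$ turns. So under a successful policy, the items taken from the $L_i$ form a prefix cover of size at most $H$, and $\varphi$ is satisfiable.

Conversely, take prefixes that form a cover of size $H$. We first schedule its items backwards in time. Go through rounds $T,T-1,\dots,T-G+1$, and in each through $a_p,\dots,a_1$.

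- If the current prefix of $a_i$ has an item that is in no other current prefix, schedule the last such item for this turn. Cut her prefix just before it.
- Otherwise, make her prefix empty and schedule nothing.

Each step removes exactly the scheduled item, if any, from the union of the prefixes. After $G$ rounds all prefixes are empty. Thus $a_i$ is scheduled in precisely the last $b_i$ rounds, where $b_i\le G$ and $\sum_i b_i=H$. Read forwards, the items scheduled before a turn form the union of the prefixes after the cut. So each scheduled item is the first available one in its agent's list $L_i$.

Now apply Lemma 4 with $d_i=G-b_i$. Schedule the $j$th initial item assigned to each agent for round $j$. This fills the first $T-b_i$ turns of $a_i$. The helpers have exactly $|P|$ turns left, which we use for $P$. Order each round as follows: first the initial picks, in sequence order; then the remaining $a_i$, by index; then the remaining helpers.

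It remains to check that when an agent $a$ is due to take an item, every initial item $s$ earlier on her list is gone. This is clear if $s$ was assigned to her. Otherwise $s$ was assigned to some $b$, when their loads satisfied $\lambda_b\le\lambda_a$. Then $s$ is scheduled in round $\lambda_b+1$. The later items of $a$ are scheduled in rounds at least $\lambda_a+1$, and $s$ precedes them within a round. By induction on the turns, the policy follows the schedule and is successful.

The instance has at most $8pT$ items, and $3T+1\le16G^4$. So Lemma 2 gives instances with any $k\ge16G^4$ and any number $n\ge4\beta N/\ell+4G+2$ of agents. Put $\ell(n)=\lfloor\gamma\log\kappa(n)\rfloor$. Since $\kappa$ is regular, a small constant $\gamma>0$ ensures $16G^4\le\kappa(n)$ and $4G+2\le n/2$ for large $n$. Remark 1 with $C=8\beta$ completes the proof. ∎

## 6 Strict and Balanced Alternation Policies

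By Lemma 1, a state holds only $O(n\log k)$ bits. An alternation policy, however, keeps reusing an order that holds about $n\log n$ bits. We store a truth assignment in this order and check many clauses at once in each odd round.

A *test* for a set of agents consists of as many items as agents, and a list of these items for each agent. An order *clears* the test if one round in this order, with the picking rule of Cover, allocates all its items.

**Lemma 5.** *Given $r\ge1$ tests on the same $n$ agents, we can construct a Cover instance with $n+1$ agents, $T=2r$ and $|U|=(n+1)T$. For either alternation class, its answer is Yes if and only if some order clears all the tests.*

*Proof.* Make the item sets of the tests disjoint. Add a guard whose list is $g_1\succ\dots\succ g_{2r}$. The list of each other agent $a$ is the concatenation, over $t=1,\dots,r$, of
$$g_{2t-1}\succ(\text{her list in test }t)\succ y_{a,t},$$
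where $y_{a,t}$ is on no other list. All items are required.

If an order clears all tests, put the guard in front of it. In round $2t-1$ she takes $g_{2t-1}$ and the others clear test $t$. In round $2t$ she takes $g_{2t}$ and each $a$ takes $y_{a,t}$, whatever the order.

Conversely, in a successful policy nobody passes, since there are as many items as turns. So the guard takes $g_j$ in round $j$. For $t<r$, item $g_{2t+1}$ is then available throughout the first $2t$ rounds. In these rounds the others can take only items of the first $t$ tests and items $y_{a,t'}$ with $t'\le t$. By counting, they take all of them, and this also holds for $t=r$.

Hence in rounds $2t-1$ and $2t$ they take exactly the items of test $t$ and the items $y_{a,t}$. Each $a$ must take $y_{a,t}$ as the second of her two picks. So the order used in odd rounds clears every test. ∎

**Lemma 6.** *Fix $q$, $\Delta$ and $B$. Let $\varphi$ be a $\Delta$-sparse $q$-CNF formula with $N$ variables, and let $\ell\ge1$ and $M\ge N/(B\ell)+q\Delta$ be integers. We can construct at most $(M+1)^{B2^\ell}$ families of tests, each in time $\mathrm{poly}(M,2^\ell)$. Each family has at most $q\Delta B\ell+2$ tests on $(B+3)M$ agents. The formula is satisfiable if and only if some order clears all tests of some family.*

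*Proof.* **Blocks and batches.** Greedily colour the variables with $q\Delta$ colours so that variables sharing a clause have different colours. Cut the colour classes into *blocks* of at most $B\ell$ variables. At most $M$ blocks are needed, and we add empty ones to get exactly $M$.

Each clause shares a block with fewer than $q\Delta B\ell$ other clauses. So we can greedily split the clauses into at most $q\Delta B\ell$ *batches* in which different clauses use disjoint sets of blocks. A batch has at most one variable occurrence from each block, and hence at most $M$ clauses.

**Agents.** There are $B$ groups of $M$ *data agents*, and $3M$ helpers $b_s,b'_s,c_s$ for $s\le M$. Each data agent has a label in $\{0,1\}^\ell$. We create one family for each choice of the $B$ multisets of labels. An order is *standard* if it has the form
$$D_1\rhd b_1\rhd b'_1\rhd\dots\rhd D_M\rhd b_M\rhd b'_M\rhd c_1\rhd\dots\rhd c_M,$$
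where each $D_s$ consists of any $B$ data agents, in any order.

Within each block, index the variables by distinct pairs $(i,j)$ with $i\le B$ and $j\le\ell$. For a variable $v$ with index $(i,j)$, let $Q_v$ be the set of agents in group $i$ whose label has $j$th bit 1. A standard order *encodes* the following assignment: a variable $v$ of block $s$ is true if and only if $D_s\cap Q_v\ne\emptyset$.

Every assignment is encoded in some family. To see this, put the $s$th agent of each group $i$ into $D_s$, and label her with the values of the variables $(i,\cdot)$ of block $s$.

**Two tests that force a standard order.** Each test has an item $e_i$ for every position $i$ in the order. In both tests, the helper whose standard position is $i$ has list $e_1\succ\dots\succ e_i$. In the first test, data agents list all items by increasing index. In the second, they list only the items of data positions, by increasing index. A standard order clears both tests, with the agent in position $i$ taking $e_i$.

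Conversely, suppose an order clears both tests. In the first, the agent in position $i$ takes $e_i$, so no helper comes after her standard position. In the second, the helpers must take exactly the items of helper positions. None can take an index above her own, so each takes her own item. All earlier items are gone by then, so no helper comes before her standard position. Hence the order is standard.

**One test for each batch.** Let $Q^s=Q_v$ if the variable $v$ of block $s$ occurs in the batch, and $Q^s=\emptyset$ if none does. For each $s$ there are $B+3$ items: $x_s$, $u_{s,1},\dots,u_{s,B}$, $\mathsf{true}_s$ and $\mathsf{false}_s$. The lists are as follows.

- A data agent lists, for $s=1,\dots,M$ in turn, first $x_s$ if she belongs to $Q^s$, and then $u_{s,1}\succ\dots\succ u_{s,B}$.
- Helper $b_s$ has list $x_s\succ\mathsf{false}_s$. Helper $b'_s$ has list $u_{s,B}\succ\mathsf{true}_s$.
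- If the batch has an $i$th clause, $c_i$ lists one item for each of its literals: $\mathsf{true}_s$ for a positive literal from block $s$, and $\mathsf{false}_s$ for a negative one.
- The remaining $c_i$ list all items $\mathsf{true}_s$ and $\mathsf{false}_s$.

Consider a standard order. Assume inductively that the $x$- and $u$-items of earlier blocks are gone when $D_s$ starts, and that the items of block $s$ are untouched.

If $D_s$ meets $Q^s$, its agents take $x_s$ and $u_{s,1},\dots,u_{s,B-1}$. Then $b_s$ takes $\mathsf{false}_s$ and $b'_s$ takes $u_{s,B}$, leaving only $\mathsf{true}_s$. Otherwise the agents of $D_s$ take $u_{s,1},\dots,u_{s,B}$. Then $b_s$ takes $x_s$ and $b'_s$ takes $\mathsf{true}_s$, leaving only $\mathsf{false}_s$.

The clauses of the batch use disjoint sets of blocks. So the helper of a clause finds an item if and only if the encoded assignment satisfies that clause. If they all find one, the remaining $c_i$ take what is left. Thus a standard order clears the test exactly when its assignment satisfies the batch. ∎

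Combining Lemmas 6, 5 and 2, we can decide $\varphi$ from at most $(M+1)^{B2^\ell}$ instances of any of the eight problems, for either alternation class. The instances may have any $n$ and $k$ such that
$$B\ell(M-q\Delta)\ge N,\qquad n\ge(B+3)M+3,\qquad k\ge4q\Delta B\ell+9.\tag{1}$$

**Theorem 5.** *Assume ETH and let $\kappa$ be regular. For either alternation class with $k=\kappa(n)$, each of the eight problems needs time $2^{\Omega(n\min\{k,\log n\})}$.*

*Proof.* Take $q=3$, $B=1$, $M=\lfloor(n-3)/4\rfloor$ and
$$\ell(n)=\left\lfloor\min\left\{\frac{\kappa(n)-9}{12\Delta},\ \frac{\log n}2\right\}\right\rfloor=\Theta(\min\{\kappa(n),\log n\}).$$
Use Remark 1 with $C=5$. For large $n$ we have $M-3\Delta\ge n/5$, so (1) holds. There are at most $n^{\sqrt n}=2^{o(N)}$ instances. ∎

For large $B$, almost all agents carry data, and we obtain the exact constant in the exponent.

**Theorem 6.** *Assume SETH, and let $\kappa$ be regular with $\kappa(n)/\log n\to\infty$. For either alternation class with $k=\kappa(n)$, none of the eight problems can be solved in time $O((n!)^{1-\varepsilon})$ for any $\varepsilon>0$.*

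*Proof.* Suppose such an algorithm exists, with $\varepsilon<1$. Put $\theta=1-\varepsilon/4$ and choose $B$ with $B/(B+3)\ge\theta$. Fix any $q$, and sparsify a given $q$-CNF formula with $\eta=\varepsilon/4$. This determines a constant $\Delta$.

Let $n$ be least with $(1-\varepsilon/2)\,n\log n\ge N$. Put
$$\ell=\lfloor\theta\log n\rfloor,\qquad M=\left\lfloor\frac{n-3}{B+3}\right\rfloor,\qquad k=\kappa(n).$$
We have $B\ell(M-q\Delta)\ge(\theta^2-o(1))\,n\log n$ and $\theta^2>1-\varepsilon/2$. Together with $\kappa(n)/\log n\to\infty$, this gives (1) for large $N$.

Each sparse formula yields at most $n^{Bn^\theta}=2^{o(N)}$ instances of polynomial size. By the minimality of $n$, we have $n\log n=(1+o(1))N/(1-\varepsilon/2)$. Since $1-\varepsilon\le(1-\varepsilon/2)^2$, each instance is solved in time
$$O\big(2^{(1-\varepsilon)n\log n}\big)\le2^{(1-\varepsilon/2+o(1))N}.$$
There are at most $2^{\varepsilon N/4}$ sparse formulas. So $q$-SAT can be solved in time $2^{(1-\varepsilon/4+o(1))N}$ for every $q$, contradicting SETH. ∎

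As $m$ is polynomial in $n$ here, the theorem also excludes time $(n!)^{1-\varepsilon}\,\mathrm{poly}(m)$.

## 7 Conclusions

Under SETH, both exhaustive searches of [1] are essentially optimal: the search over orders for alternation policies with regular $k=\omega(\log n)$, and the search over item sets for balanced policies with fixed $k\ge3$. Under ETH, the exponents in Theorem 1 have the right order for every regular $k$, for the problems marked with $\Theta$ in Table 1.

Two questions remain. We have not found the best constant in the exponent $n\log k$. We have also not determined the optimal running time of NecessaryItem for balanced policies when $k$ is comparable to $n$.

## Appendix: Proof of Lemma 4

Separating two tied agents by moving one up and one down is the basic move of chip-firing on a line [16] and of lower bounds for the carpool problem [17]. We need one fixed sequence of contests that can produce every target vector.

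*Proof.* Split the agents into $p/G$ *teams*. A team contains $G$ of the $a_i$, a partner for each of them, and further helpers $u_1,\dots,u_G,v_1,\dots,v_G$. We describe the sequence for one team, and concatenate the sequences of all teams.

**Gates.** A *gate* $a\to b$ starts with one shared item, for which $a$ and $b$ are eligible. It continues with one item for each team member other than $a$, for which only that member is eligible. A gate thus has $4G$ items.

The *height* of an agent is her load minus the number of gates her team has completed. A greedy assignment has the following options.

- If $a$ is no higher than $b$, the shared item may go to $a$. The gate is then *idle*: no height changes.
- If $a$ is no lower than $b$, the shared item may go to $b$. The gate then *moves* one unit of height from $a$ to $b$.

**The sequence.** Treat the agents $a_i$ of the team one after another. Write $u_0=a_i$ and let $v_0$ be her partner. A *sweep* consists of the gate $v_G\to u_G$ followed, for $j=G,\dots,1$, by the gates $u_j\to u_{j-1}$ and $v_{j-1}\to v_j$. For $a_i$ we use $G^2$ sweeps, and then $G$ copies of $u_j\to v_j$ for each $j=1,\dots,G$.

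Each team has $\Gamma=G(2G^3+2G^2)\le4G^4$ gates, so there are $4p\Gamma$ items in all.

**The assignment.** We keep the heights of $u_j$ and $v_j$ equal to $h_j$ and $-h_j$, starting with $h_0=\dots=h_G=0$. The gates $u_j\to u_{j-1}$ and $v_{j-1}\to v_j$ then have the same options, and we treat them alike. Between sweeps we maintain
$$h_G=0,\qquad h_{j-1}-h_j\in\{0,1\}\quad(1\le j\le G).\tag{2}$$

Under (2), a whole sweep can be idle. A sweep can also increase just $h_j$ by one, for any $j<G$ such that $j=0$ or $h_{j-1}=h_j+1$. To do so, let the first gate move a unit to $u_G$, which is allowed because both heights are 0. The unit can move from $u_t$ to $u_{t-1}$ for every $t>j$, since $h_t+1\ge h_{t-1}$. If $j>0$, the gate out of $u_j$ can be idle because $h_j+1=h_{j-1}$. The later gates can be idle by (2).

Suppose $h_j=\max\{r-j,0\}$ for all $j$, where $r<G$. Increase $h_r,h_{r-1},\dots,h_0$ in this order, using $r+1$ sweeps. Each increase is allowed and preserves (2). The result is $h_j=\max\{r+1-j,0\}$. So we reach $h_0=d_i$ in $d_i(d_i+1)/2\le G^2$ sweeps, and we leave the remaining sweeps idle.

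Finally, for each $j\ge1$, let the gates $u_j\to v_j$ move units until both heights are 0, and then stay idle. This is possible since $0\le h_j\le G$. These helpers are now ready for the next agent of the team.

In the end, each $a_i$ has height $d_i$, her partner has height $-d_i$, and all other helpers have height 0. ∎
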